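# Trap & Realign: A Trichotomy for the Worst-Case Divergence of Guided Diffusion Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion solvers for inverse problems follow the gradient of an objective evaluated at a conditional mean: the denoised image in DPS, the denoised latent in Latent DPS, and the predicted encoder features in representation alignment (REPA). We determine how far such guidance can move the output from the prior. We work with the reverse SDE, exact networks, compactly supported priors, and a fixed $C^2$ objective of finitely many bounded features, used with weight $\lambda$.

The worst-case KL divergence over priors is $\Theta(\lambda)$, $e^{\Theta(\lambda)}$ or $e^{\Theta(\lambda^2)}$, according to the curvature of the objective's level sets. With three or more features, these cases cover an open dense set of objectives. Alignment without cosine normalization has the first rate, and DPS with a linear operator has at worst the second. Latent DPS and feature-space guidance have the third whenever their objective has a saddle, and so does the patchwise cosine objective.

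The bad priors need only polynomial dimension. For one prior on $\mathbb R^d$, a single uninformative measurement with precision of order $\sqrt{\log d}$ drives Latent DPS onto a set of posterior mass $e^{-d^{c}}$. Finally, if the Jacobian of the alignment head dominates that of the solver's conditional mean, aligning the model with its own predicted features restores the linear rate for every $C^2$ objective.

## 1 Introduction

Pretrained diffusion models are widely used as priors for inverse problems. Diffusion posterior sampling (DPS) [1] evaluates the likelihood at the denoised image and adds its gradient to the score. In latent models the likelihood passes through a nonlinear decoder, and the same recipe is known to produce artifacts [2, 3].

Sfountouris, Daras and Giampouras [4] add a term that aligns the model's internal representation with encoder features of the measurement. They report more realistic reconstructions, and they find that this works better than applying the encoder to the denoised image. Their theory relates the alignment score to a discrepancy between mean features and shows that one update contracts locally. It does not describe the distribution that the solver outputs.

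Realism is usually formalized as a divergence between that distribution and the prior [5]. For the exact posterior, the KL divergence is at most the range of the log-likelihood, so it grows at most linearly in the guidance weight. One would like a solver to have the same property.

> *Which guidance terms keep a diffusion solver close to its prior, whatever the prior is, and can representation alignment repair those that do not?*

**Contributions.** All results concern the continuous-time reverse SDE with exact networks and compactly supported priors.

- We prove a trichotomy for the worst-case divergence of a fixed $C^2$ objective (Theorem 4.3). The third rate, $e^{\Theta(\lambda^2)}$, is far above the $e^{O(\lambda)}$ that an energy barrier of height $O(\lambda)$ would suggest.
- We obtain the lower bounds with bounded priors whose dimension is polynomial in the divergence.
- We show that self-alignment bounds the output density by $e^{O(\lambda)}$ times the target density, under a Jacobian domination assumption (Theorem 4.5). The required weight is sharp in general.
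- We classify DPS, Latent DPS, feature-space guidance and two forms of REPA (Section 5).

## 2 Related Work

### 2.1 Diffusion Models

We use the signal-to-noise ratio $t\in[0,\infty)$ as time [6]. Let $X\sim p$ have compact support in $\mathbb R^d$, and let $\theta_t=tX+\widetilde W_t$ for an independent Brownian motion $\widetilde W$. Given the path up to time $t$, with $\theta_t=\theta$, the law of $X$ is
$$\mu_{\theta,t}(dx)\propto e^{\theta\cdot x-t|x|^2/2}\,p(dx).$$
Its mean $m(\theta,t)$ is the denoiser. In these coordinates the usual reverse SDE is
$$d\theta_t=m(\theta_t,t)\,dt+dW_t,\qquad\theta_0=0. \tag{1}$$
We write $P$ for its path law. Its output $\hat X=\lim_t\theta_t/t$ has law $p$. Adding a gradient to the score adds the same gradient to the drift in (1).

### 2.2 Diffusion Models with Representation Guidance

REPA [7] trains a head to predict encoder features of the clean image from a hidden state of the denoiser. For a bounded measurable feature map $F:\mathbb R^d\to\mathbb R^D$, the least-squares optimal head and its Jacobian are
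$$M^F(\theta,t)=\int F\,d\mu_{\theta,t},\qquad J^F=\nabla_\theta M^F=\operatorname{Cov}_{\mu_{\theta,t}}(F,X).$$
For unit-norm patch features, training with a cosine loss recovers the direction of this conditional mean in each patch. Such heads are used at inference time in [4, 8, 9], and the conditional-mean interpretation appears in [8]. The denoiser is the case $F(x)=x$.

### 2.3 Inverse Problems and the Bias of Guidance

Exact posterior sampling is intractable under cryptographic assumptions [10], so some bias is expected. The closest earlier work is that of Porteous et al. [11]. They express the bias of DPS as a Feynman–Kac expectation involving the curvature of the reward, and use it to interpret the covariance penalty of STSL [12]. The proof of Theorem 4.5 starts from the same kind of computation, and self-alignment is a feature-space version of that penalty.

Guidance has also been analyzed for Gaussians and simple mixtures [13, 14], and with respect to preservation of the support [15]. Improvement of the expected reward under conditional-mean guidance is shown in [16]. These works do not give growth rates over all priors.

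Our saddle construction borrows the tangential moves of Spencer's balancing game [17], which also underlie the Kohn–Serfaty game for curvature flow [18]. We embed it in a diffusion model using classical random coding and soft covering [19, 20].

## 3 Proposed Approach

Fix a convex body $K\subset\mathbb R^D$ and an objective $\Phi$ that is $C^2$ near $K$. For a feature map $F$ with values in $K$ and a weight $\lambda>0$, the *guided sampler* is
$$d\theta_t=\big[m+\lambda\nabla_\theta\,\Phi(M^F)\big](\theta_t,t)\,dt+dW_t,\qquad\theta_0=0. \tag{2}$$
Its drift is bounded and Lipschitz. We write $Q$ for its path law and $q$ for the law of its output, which exists by Lemma A.1. Its intended target is $\pi\propto p\,e^{\lambda\Phi(F)}$. Common solvers have this form:

| Solver | $F$ | $\Phi(z)$ |
|---|---|---|
| DPS with linear operator $A$ | $Ax$ | $-\frac12\lVert y-z\rVert^2$ |
| Latent DPS, $G$ = operator ∘ decoder | latent coordinates | $-\frac12\lVert y-G(z)\rVert^2$ |
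| Feature-space guidance | latent coordinates | similarity of proxy and features of decoded $z$ |
| Cosine alignment with proxy $c$ | encoder | $\frac1N\sum_{n=1}^N\cos(c_n,z_n)$ |
| Linear alignment with proxy $c$ | encoder | $\langle c,z\rangle$ |

**Self-alignment.** Let $f$ be an encoder with $|f|=1$, for example $N$ unit patch features scaled by $N^{-1/2}$. Let $c$ be a proxy with $|c|\le1$. For $\eta,\kappa\ge0$, we replace $\lambda\Phi(M^F)$ in (2) by
$$\Psi=\lambda\Phi(M^F)+\eta\langle c,M^f\rangle+\frac\kappa2|M^f|^2. \tag{3}$$
The gradient of the last two terms is a linear alignment step whose proxy mixes $c$ with the model's current prediction. The last term is constant on clean images, so it does not change the target. On noisy states it penalizes the conditional feature variance $1-|M^f|^2$.

**Algorithm 1** (one step of size $h$; we analyze the continuous-time dynamics)

1. Compute $m$, $M^F$ and $M^f$ at $(\theta,t)$.
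2. Set $\tilde c\leftarrow\eta c+\kappa M^f$.
3. Set $u\leftarrow\lambda(J^F)^\top\nabla\Phi(M^F)+(J^f)^\top\tilde c$.
4. Set $\theta\leftarrow\theta+h(m+u)+\sqrt h\,\xi$, with $\xi\sim\mathcal N(0,I)$.

## 4 Theoretical Results

We first define the quantity to be studied and the geometry that governs it. Write $\operatorname{osc}\Phi=\max_K\Phi-\min_K\Phi$ and $L=\max_K|\nabla\Phi|$. Let $R$ be the radius of a ball containing $K$.

**Definition 4.1 (Worst-case divergence).** $\mathsf D_\Phi(\lambda)$ is the supremum of $\mathrm{KL}(q\|p)$ over all dimensions $d$, compactly supported priors $p$ on $\mathbb R^d$, and measurable $F:\mathbb R^d\to K$.

Since $|\log(d\pi/dp)|\le\lambda\operatorname{osc}\Phi$, replacing $p$ by the target $\pi$ changes the divergence by at most $\lambda\operatorname{osc}\Phi$.

**Definition 4.2 (Curvature types).** The *barrier* of $\Phi$ is
$$H=\max\big\{\Phi(z)-\max(\Phi(z_-),\Phi(z_+)):\ z\in[z_-,z_+]\subset K\big\}.$$
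It vanishes exactly when $\Phi$ is quasiconvex. We say that $\Phi$ has

- *convex type* if $\nabla^2\Phi+a\nabla\Phi\nabla\Phi^\top\succeq0$ on $K$ for some $a\ge0$;
- *concave type* if $\nabla^2\Phi-a\nabla\Phi\nabla\Phi^\top\preceq0$ on $K$ for some $a\ge0$, and $H>0$;
- *saddle type* if, at some interior point $z$, the quadratic form $\nabla^2\Phi(z)$ takes both signs on $\nabla\Phi(z)^\perp$.

**Three growth rates.**

**Theorem 4.3.** *Let $\Phi$ be nonconstant and $C^2$ near the convex body $K\subset\mathbb R^D$. There is $c_0>0$ such that the following hold for all sufficiently large $\lambda$.*

1. *If $\Phi$ has convex type, then*
$$c_0\lambda\le\mathsf D_\Phi(\lambda)\le\frac{\lambda^2}{2\lambda-a}\operatorname{osc}\Phi.$$
2. *If $\Phi$ has concave type, then*
$$c_0\lambda^{-2}e^{2\lambda H}\le\mathsf D_\Phi(\lambda)\le\tfrac14e^{(2\lambda+a)\operatorname{osc}\Phi}.$$
*The lower bound holds for every $\Phi$ with $H>0$. The upper bound does not need $H>0$.*

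3. *If $\Phi$ has saddle type, then*
$$e^{c_0\lambda^2}\le\mathsf D_\Phi(\lambda)\le e^{\lambda^2L^2R^2}.$$
*The upper bound holds for every $\Phi$.*

*Each lower bound is achieved by a finitely supported prior whose dimension is polynomial in that bound. In these priors $F$ is a block of $D$ coordinates, which may be required to lie in the extreme points of $K$, and the other coordinates lie in $[-1,1]$.*

*For $D\ge3$, the three types together contain an open dense set of objectives in the $C^2(K)$ norm.*

The proof is in Appendices A.1–A.4. The prior decides, at each moment, along which line the conditional mean fluctuates. If $\Phi$ has an interior maximum on that line, guidance holds the mean near it for an exponential number of fluctuations. Each fluctuation is recorded in the output, which becomes increasingly atypical.

Near a saddle, the prior can do more by changing the line as the mean moves. It uses lines nearly tangent to nested rounded squares. Along the flat sides the mean makes no outward progress. Along the corners the guidance has a definite direction, and a slight tilt of the line turns it into an inward push. Escape then needs order $\lambda^2$ unlikely steps.

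**Effect of self-alignment.** The repair requires the encoder's head to move whenever the solver's conditional mean moves.

**Assumption 4.4.** There is $\Lambda<\infty$ such that $\|J^F\|_{\mathrm{HS}}\le\Lambda\|J^f\|_{\mathrm{HS}}$ for all $(\theta,t)$.

This holds in two natural situations.

- *Linear probes.* If $F=Af+b$, take $\Lambda=\|A\|$. This can always be arranged. If $|F|\le R'$, replace $f$ by $2^{-1/2}\big(f,\,F/R',\,\sqrt{1-|F|^2/R'^2}\big)$. Only one new scalar has to be predicted.
- *A shared hidden state.* Suppose $M^F$ is an $L'$-Lipschitz function of a smooth hidden state and $M^f$ is obtained from that state by a projection $g$. If $J_g^\top J_g\succeq m_g^2I$, take $\Lambda=L'/m_g$. This is a global form of the conditioning assumed in [4, Assumption A.2.3].

**Theorem 4.5.** *Suppose that Assumption 4.4 holds, that $\nabla^2\Phi\succeq-L_2I$ on $K$ with $L_2\ge0$, and that $\kappa\ge\lambda L_2\Lambda^2$. Let $q$ be the output law under the potential (3). Put*
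$$\mathcal R(z,z')=\lambda\Phi(z)+\eta\langle c,z'\rangle,\qquad\pi\propto p\,e^{\mathcal R(F,f)},\qquad\Delta=\lambda\operatorname{osc}\Phi+2\eta+\kappa/2.$$
*Then*
$$q\le e^{\Delta}p\qquad\text{and}\qquad q\le e^{\Delta}\pi.$$
*Moreover, for every finite stopping time $\tau$ and every $s>0$, with probability at least $1-e^{-2s}$,*
$$\mathcal R\big(F(\hat X),f(\hat X)\big)\ge\mathcal R\big(M^F_\tau,M^f_\tau\big)-\frac\kappa2\big(1-|M^f_\tau|^2\big)-s. \tag{4}$$

The proof is in Appendix A.5. With $\eta,\kappa=O(\lambda)$, both divergences are $O(\lambda)$, whatever the type of $\Phi$. Inequality (4) shows that the measurement is still enforced: the final sample retains the fit reached by the conditional means, up to a multiple of the feature variance remaining at that time.

## 5 Consequences for Existing Solvers

The proofs for this section are in Appendix A.6.

**Corollary 5.1.**

1. *Linear alignment satisfies $\mathsf D_\Phi(\lambda)\le\frac\lambda2\operatorname{osc}\Phi$.*
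2. *DPS with a linear operator has $\mathsf D_\Phi(\lambda)\le e^{O(\lambda)}$. The rate is $e^{\Theta(\lambda)}$ if $y$ is interior to $K$. For $K=[-1,1]$ and $y=0$, it is $e^{\lambda+O(\log\lambda)}$.*
3. *Latent DPS and feature-space guidance have rate $e^{\Theta(\lambda^2)}$ if their objective is $C^2$ and has an interior critical point with indefinite Hessian.*
4. *Cosine alignment with unit proxies and $N\ge2$ patches of dimension at least two has rate $e^{\Theta(\lambda^2)}$ on $K=\prod_n\{|z_n|\le1,\ \langle c_n,z_n\rangle\ge\frac12\}$. This holds even for unit-norm patch features.*

In the worst case, then, predicting features is much safer than computing the features of a prediction, in line with the comparison in [4]. This guarantee is lost if the prediction is normalized.

**An uninformative measurement.** The saddle mechanism operates at very small weights, in a correctly specified Bayesian problem.

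**Corollary 5.2.** *Let $G(x)=(x_1^2-x_2^2)/2$. There are $c_1,c_2>0$ such that, for all large $d$ and $\lambda=c_1\sqrt{\log d}$, some finitely supported prior $p$ on $[-2,2]^d$ and some set $E$ have the following properties.*

1. *$G=1/2$ on the support of $p$. Hence the posterior given $y=G(X)+\mathcal N(0,1/\lambda)$ is $p$, and $y\in[\frac14,\frac34]$ with probability tending to one.*
2. *$p(E)\le e^{-d^{c_2}}$.*
3. *For every $y\in[\frac14,\frac34]$, Latent DPS with weight $\lambda$ outputs a point of $E$ with probability at least $1-d^{-c_2}$.*
4. *For the same $y$, self-alignment with a suitable three-dimensional encoder lowers this probability to at most $e^{O(\sqrt{\log d})-d^{c_2}}$.*

**The weight of self-alignment.** A fixed proxy cannot replace the self-alignment term, and the threshold in Theorem 4.5 cannot be lowered by any constant factor.

**Corollary 5.3.** *Let $F=f$, let $K$ be the unit ball, and let $\Phi(z)=-\frac12|y-\Pi z|^2$ for an orthogonal projection $\Pi$ of rank at least two. Fix a proxy $c$ and constants $\eta_0,\kappa_0\ge0$, and take $\eta=\eta_0\lambda$ and $\kappa=\kappa_0\lambda$ in (3). The worst-case divergence over priors and unit-norm encoders is $O(\lambda)$ if $\kappa_0\ge1$, and at least $e^{\Omega(\lambda)}$ if $\kappa_0<1$.*

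## 6 Conclusions

For the exact reverse SDE, the curvature of the objective's level sets determines whether guidance can cost a linear, exponential or super-exponential amount of divergence. An alignment head whose Jacobian dominates the solver's can restore the linear rate.

These are worst-case results. The bad priors are specially constructed and use many coordinates that the objective does not read, so we do not claim that natural images attain the bounds. The repair limits over-sampling but does not make the sampler exact. Deterministic flow samplers, discretization and network error are not covered.

## A Appendix: Proofs

In A.1–A.3, $c$ and $C$ denote positive constants that do not depend on $\lambda$, on the prior, or on the size parameters $n,k,B$. We repeatedly use the following consequence of data processing, valid for any two probability measures and any event $E$:
$$\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2. \tag{5}$$

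### A.1 Upper Bounds

Write $M=M^F$ and $J=J^F$. The numerator and denominator of $M$ both solve $(\partial_t+\frac12\Delta_\theta)Z=0$, and $m$ is the logarithmic gradient of the denominator. Hence $\partial_tM+\frac12\Delta_\theta M+Jm=0$. If $\theta_t$ has drift $m+u_t$, Itô's formula therefore gives
$$dM_t=J_t\,(dW_t+u_t\,dt). \tag{6}$$

**Lemma A.1.** *Suppose that $V$ is $C^2$ near $K$ and that, on $K$,*
$$\tfrac12\nabla^2V[v,v]+\lambda(v\cdot\nabla\Phi)(v\cdot\nabla V)\ge\tfrac{\lambda^2}2(v\cdot\nabla\Phi)^2\qquad\text{for all }v\in\mathbb R^D. \tag{7}$$
*Then the output of (2) exists almost surely, and $\mathrm{KL}(q\|p)\le\mathrm{KL}(Q\|P)\le\operatorname{osc}V$.*

*Proof.* Here $u=\lambda J^\top\nabla\Phi(M)$. By (6), the drift of $V(M_t)$ under $Q$ is the left side of (7), summed over the columns $v$ of $J_t$. It is therefore at least $\frac12|u_t|^2$. Girsanov's theorem gives
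$$\mathrm{KL}\big(Q|_{[0,T]}\,\big\|\,P|_{[0,T]}\big)=\tfrac12\mathbb E_Q\int_0^T|u_t|^2dt\le\operatorname{osc}V.$$
As $T\to\infty$, the left side increases to $\mathrm{KL}(Q\|P)$. Thus $Q\ll P$, so $\hat X$ exists $Q$-almost surely. Data processing completes the proof. ∎

We apply the lemma three times, writing $g=v\cdot\nabla\Phi$.

*Convex type.* Take $V=\frac{\lambda^2}{2\lambda-a}\Phi$, with $\lambda>a/2$. The left side of (7) is at least $\frac{\lambda^2}{2\lambda-a}(\lambda-\frac a2)g^2=\frac{\lambda^2}2g^2$.

*Concave type.* Put $k=2\lambda+a$ and $\chi(s)=\lambda^2k^{-2}(e^{ks}-1-ks)$. Take $V=\chi(\max_K\Phi-\Phi)$. Since $\chi'\ge0$ on $[0,\infty)$, the left side of (7) is at least $\frac12(\chi''-k\chi')g^2=\frac{\lambda^2}2g^2$. Also $\operatorname{osc}V\le\frac14e^{k\operatorname{osc}\Phi}$.

*Any objective.* Let $z_0$ be the centre of a ball of radius $R$ containing $K$. Put $k=\lambda^2L^2$ and $V=e^{k|z-z_0|^2}$. With $x=v\cdot(z-z_0)$, the left side of (7) is
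$$V\big(k|v|^2+2k^2x^2+2k\lambda gx\big)\ge V\big(k|v|^2-\tfrac{\lambda^2}2g^2\big)\ge\tfrac{\lambda^2}2g^2.$$

This proves the upper bounds of Theorem 4.3, for the path laws as well as the outputs.

### A.2 Embedding a Walk in a Diffusion Prior

A *walk* of length $n$ in $K$ consists of a starting point $Z_0$ and a step rule $w$, with
$$Z_j=Z_{j-1}+b_j\,w(Z_{j-1})\in K\qquad\text{for all }j\le n\text{ and }b\in\{\pm1\}^n.$$
Under the *fair law*, $b$ is uniform. Under the *guided law*, $b_j=1$ with conditional probability $\rho(Z_{j-1})$, where
$$\rho(z)=\frac{\int_{-1}^0e^{-2\lambda\Phi(z+sw(z))}\,ds}{\int_{-1}^1e^{-2\lambda\Phi(z+sw(z))}\,ds}. \tag{8}$$
Comparing the integrand at $s$ and at $s-1$ shows that
$$w(z)\cdot\nabla\Phi\ge2/\lambda\ \text{ on }[z-w(z),z+w(z)]\quad\Longrightarrow\quad1-\rho(z)\le e^{-4}. \tag{9}$$

We build a prior whose diffusion reveals the signs one at a time. First we need an encoding of one sign that is revealed in a short window.

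**Lemma A.2.** *For $n\ge1$ and $0<\delta<1/2$, there are $k\le Cn^2\log(1/\delta)$ and lists $\mathcal C_+,\mathcal C_-$ of words in $\{\pm1\}^k$ with the following property. Let $b$ be a fair sign, let $x$ be uniform in $\mathcal C_b$, and put $\beta(s)=\mathbb E[b\mid sx+\sqrt s\,\xi]$, where $\xi\sim\mathcal N(0,I_k)$. Then*
$$\mathbb E|\beta(1)|\le\delta,\qquad\mathbb E\big[1-|\beta(1+1/n)|\big]\le\delta.$$

*Proof.* Let $\bar P_s$ be the law of $\vartheta=sx+\sqrt s\,\xi$ when $x$ is uniform on the cube. The law of $\vartheta$ given $x$ has density $e^{i(x,\vartheta)}$ with respect to $\bar P_s$, where
$$i(x,\vartheta)=\sum_l(\vartheta_lx_l-\log\cosh\vartheta_l).$$
For every transmitted word, $i$ has mean $kI(s)$, with $I(s)=s-\mathbb E\log\cosh(s+\sqrt s\,\xi_1)$. Differentiation gives
$$I'(s)=\tfrac12\mathbb E\big(1-\tanh(s+\sqrt s\,\xi_1)\big)^2\ge c\qquad\text{on }[1,2].$$
Put $I_-=I(1)$, $I_+=I(1+1/n)$ and $\gamma=I_+-I_-\ge c/n$. For $s\le2$, the function $i$ is $\sqrt{8k}$-Lipschitz in $\xi$. Each one-sided deviation of size $k\gamma/4$ therefore has probability at most $e^{-k\gamma^2/256}$.

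Let each list consist of $n_c=\lceil e^{k(I_-+I_+)/2}\rceil$ independent uniform words. Expectations below include this choice.

At $s=1$, let $L_\pm$ be the average of $e^{i(x,\cdot)}$ over $\mathcal C_\pm$. Split each summand according to whether $i\le\tau:=k(I_-+\gamma/4)$. For fixed $\vartheta$, the truncated average has variance at most $e^\tau/n_c$. The remainder has total mean $\Pr(i>\tau)$, computed for a transmitted word. Hence
$$\mathbb E|\beta(1)|=\tfrac12\mathbb E\!\int|L_+-L_-|\,d\bar P_1\le\mathbb E\!\int|L_+-1|\,d\bar P_1\le e^{-k\gamma/8}+2e^{-k\gamma^2/256}.$$

At $s=1+1/n$, the quantity $\mathbb E[1-|\beta(s)|]$ is twice the Bayes error for $b$. Guess $b$ by finding a list that contains a word with $i>\tau':=k(I_+-\gamma/4)$. By Markov's inequality, each word of the wrong list passes with probability at most $e^{-\tau'}$. The error is at most $e^{-k\gamma^2/256}+2e^{-k\gamma/4}$.

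The two expectations thus sum to at most $Ce^{-ck/n^2}$. Choose $k$ so that this is at most $\delta$, and fix lists that do at least as well as the average. ∎

**Lemma A.3 (Embedding).** *Fix $K$ and $C_0$, and let $B$ be a sufficiently large integer. Take a walk of length $n\le B$. For each endpoint $z$, take a finitely supported probability measure $\nu_z$ on $K$ with mean $z$. There is a finitely supported prior in dimension at most $B^{50}$ with the following properties.*

1. *Its coordinates include blocks $F\in K$ and $b\in\{\pm1\}^n$, and the rest lie in $[-1,1]$. Under $p$, the signs $b$ are fair and $F\mid b\sim\nu_{Z_n(b)}$.*
2. *Whenever $\|\Phi\|_{C^2(K)}\le C_0$, $1\le\lambda\le B$ and $\mathrm{KL}(Q\|P)\le B$, the law of $b$ under $q$ is within $1/B$ in total variation of the guided law.*

*Proof.* **The prior.** Put $\delta=e^{-B^6}$ and $\epsilon=B^{-15}$. Take the lists of Lemma A.2, so that $k\le CB^8$. Draw $U=(F,b)$ as in part 1. Independently given $b$, draw for each $j$ a word from $\mathcal C_{b_j}$. Repeat it $B^{40}$ times and multiply by $(1+1/n)^{-(j-1)/2}$ to obtain a block $X^j$. Let
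$$X=(X^1,\dots,X^n,U).$$
Its dimension is $nkB^{40}+n+D\le B^{50}$.

Put $t_j=(1+1/n)^jB^{-40}$ for $0\le j\le n$. The word in block $j$ is observed at signal-to-noise ratio $1$ at time $t_{j-1}$, and at ratio $1+1/n$ at time $t_j$. Also $t_n\le eB^{-40}$.

**The dynamics of one sign.** Split $\theta=(\theta^1,\dots,\theta^n,\theta^U)$ and define
$$A_j^\pm=\mathbb E\big[e^{\theta^j\cdot X^j-t|X^j|^2/2}\mid b_j=\pm1\big],\qquad\beta_j=\frac{A_j^+-A_j^-}{A_j^++A_j^-},\qquad\ell(u)=e^{\theta^U\cdot u-t|u|^2/2}.$$
Thus $\beta_j$ is the conditional mean of $b_j$ given block $j$ alone. Let $\mathbb E_\beta$ denote expectation over $U$ when the signs are independent with means $\beta_j$ and $F\mid b\sim\nu_{Z_n(b)}$. The normalizer of $\mu_{\theta,t}$ is
$$\prod_j\tfrac12(A_j^++A_j^-)\cdot\mathbb E_\beta\ell,\qquad\text{and}\qquad M=\frac{\mathbb E_\beta[F\ell]}{\mathbb E_\beta\ell}.$$
Under $Q$, block $j$ therefore has drift $\nabla\log(A_j^++A_j^-)+g_j\nabla\beta_j$, where
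$$g_j=\partial_{\beta_j}\big[\log\mathbb E_\beta\ell+\lambda\Phi(M)\big].$$
The computation behind (6), applied to this block, gives
$$d\beta_j=dY_j+g_j\,d\langle Y_j\rangle,\qquad dY_j=\nabla\beta_j\cdot dW^j. \tag{10}$$
The vector $\nabla\beta_j$ is a conditional covariance of $b_j$ and $X^j$. Hence $|\nabla\beta_j|^2\le kB^{40}$ and $\langle Y_j\rangle_{t_n}\le ek$.

**The signs are revealed in order.** Put $\hat b_j=\operatorname{sign}\beta_j(t_j)$, with ties resolved as $+1$. Let $\mathcal G$ be the event that, for all $j$:

- $|\beta_j(t)|\le\epsilon$ for $t\le t_{j-1}$;
- $|\beta_j(t)-\hat b_j|\le\epsilon$ for $t\ge t_j$, and $\hat b_j$ equals the coordinate $b_j$ of the output;
- $|\ell-1|\le\epsilon$ on the support of $U$ for $t\le t_n$.

Under $P$, each $\beta_j$ is a martingale in the filtration of its own block. Apply the maximal inequality to $|\beta_j|$ before $t_{j-1}$, and to the nonnegative martingale $1-\hat b_j\beta_j$ after $t_j$. By Lemma A.2, the first two conditions fail with probability at most $n(2\delta/\epsilon+\delta)$.

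For the third condition, $U$ has at most $2B$ coordinates, $|U|^2\le2B$, and $\theta_t^U=tU+\widetilde W_t^U$. If every coordinate of $\widetilde W^U$ stays within $B^{-17}$ of zero until $t_n$, then
$$|\log\ell|\le3Bt_n+2B^{-16}\le\epsilon/2.$$
By the reflection principle, this fails with probability at most $8Be^{-B^6/(2e)}$.

Altogether $P(\mathcal G^c)\le e^{-B^5}$. Since $\mathrm{KL}(Q\|P)\le B$, inequality (5) gives
$$Q(\mathcal G^c)\le2B^{-4}. \tag{11}$$

**Each sign has the guided bias.** Fix $j$. Let $z=Z_{j-1}(\hat b)$, $w=w(z)$ and $\varphi(s)=\lambda\Phi(z+sw)$. These are determined at time $t_{j-1}$. Let $\sigma$ be the first time in $[t_{j-1},t_j]$ at which one of the conditions
$$|\beta_i-\hat b_i|\le\epsilon\ \ (i<j),\qquad|\beta_i|\le\epsilon\ \ (i>j),\qquad\sup|\ell-1|\le\epsilon$$
fails, and put $\sigma=t_j$ if none does.

For bounded $\psi$, the map $\beta\mapsto\mathbb E_\beta\psi$ is affine in each coordinate. Its partial derivatives of orders one and two are bounded by $\sup|\psi|$. The walk is a martingale under fair signs, so at $(\hat b_1,\dots,\hat b_{j-1},\beta_j,0,\dots,0)$ we have $\mathbb E_\beta F=z+\beta_jw$. Consequently, on $[t_{j-1},\sigma)$,
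$$M=z+\beta_jw+O(n\epsilon),\qquad\partial_{\beta_j}M=w+O(n\epsilon),\qquad\partial_{\beta_j}\log\mathbb E_\beta\ell=O(\epsilon).$$
It follows that $|g_j-\varphi'(\beta_j)|\le C\lambda n\epsilon$ on this interval.

Define
$$S(s)=\int_{-1}^se^{-2\varphi}\Big/\int_{-1}^1e^{-2\varphi}.$$
Then $S(-1)=0$, $S(0)=\rho(z)$, $S(1)=1$ and $S''=-2\varphi'S'$. Also $S'\le C\lambda$, because $S'$ integrates to one and $\log S'$ is $C\lambda$-Lipschitz. By (10),
$$dS(\beta_j)=S'\,dY_j+S'\,\big(g_j-\varphi'(\beta_j)\big)\,d\langle Y_j\rangle.$$
Writing $\mathcal F_t$ for the filtration of $\theta$, we obtain
$$\Big|\mathbb E_Q\big[S(\beta_j(\sigma))-S(\beta_j(t_{j-1}))\mid\mathcal F_{t_{j-1}}\big]\Big|\le C\lambda^2nk\epsilon\le CB^{-4}.$$
On $\mathcal G$ we have $\sigma=t_j$, and the two values of $S$ are within $C\lambda\epsilon$ of $\mathbf 1\{\hat b_j=1\}$ and $\rho(z)$, respectively. All four quantities lie in $[0,1]$. Thus (11) gives
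$$\mathbb E_Q\big|Q(\hat b_j=1\mid\mathcal F_{t_{j-1}})-\rho(z)\big|\le CB^{-4}.$$
By Jensen's inequality, the same bound holds when we condition only on $\hat b_1,\dots,\hat b_{j-1}$. Replacing the $n$ conditional laws one at a time shows that $\hat b$ is within $CB^{-3}$ of the guided law in total variation. Finally, $\hat b=b$ on $\mathcal G$. ∎

### A.3 Lower Bounds

In each case we give a walk and an event $E$ that is likely under the guided law and rare under the fair law. Lemma A.3 and (5) then give the bound. We take $B$ to be a large constant multiple of the largest of $n$, $\lambda$ and the applicable upper bound from A.1. For each of the three types, $B^{50}$ is polynomial in the lower bound obtained. Every point of $K$ is a finite convex combination of extreme points, so $\nu_z$ can be supported on those.

We call a walk *absorbed* once $w=0$. Suppose that it stays in a fixed bounded set and that its nonzero steps have length at least $h$. Under the fair law, each such step increases $\mathbb E|Z|^2$ by at least $h^2$. The expected absorption time from any state is therefore at most $C/h^2$. Markov's inequality on successive blocks of steps gives
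$$\Pr\nolimits_{\rm fair}(\text{not absorbed by step }n)\le2e^{-cnh^2}. \tag{12}$$

**The linear bound.** Since $\Phi$ is nonconstant, some segment in $K$, of length $2l$, has directional derivative at least $\zeta>0$ throughout. Start at its midpoint and take $n=\lfloor l/h\rfloor$ steps of length $h=2/(\zeta\lambda)$ along it.

Let $E$ be the event that at least $3n/4$ signs are positive. By (9) and Markov's inequality, its guided probability is at least $1-4e^{-4}>0.9$. Its fair probability is at most $e^{-n/8}$. Hence $\mathsf D_\Phi(\lambda)\ge c\lambda$.

**The barrier bound.** Let $z\in[z_-,z_+]$ attain $H>0$. Parametrize the segment by arclength, with $z$ at $0$. Walk from $0$ on the grid of spacing $h=1/\lambda$, and absorb at the two outermost grid points.

By (8), the function $S(s)=\int_0^se^{-2\lambda\Phi}$ of the position is a martingale under the guided law. Let $s_+$ be the right absorbing point. Starting from $h$, the probability of reaching $s_+$ before $0$ is
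$$\frac{S(h)}{S(s_+)}\le\frac{h\,e^{-2\lambda(\Phi(z)-Lh)}}{h\,e^{-2\lambda(\Phi(z_+)+2Lh)}}\le e^{6L-2\lambda H}.$$
The same bound holds on the left.

Take $n=\lfloor\frac14e^{2\lambda H-6L}\rfloor$, and let $E$ be non-absorption. There are at most $n$ departures from $0$, so $E$ has guided probability at least $3/4$. Together with (12), this gives $\mathsf D_\Phi(\lambda)\ge c\lambda^{-2}e^{2\lambda H}$.

**The saddle bound.** The following walk is the main construction.

**Lemma A.4 (Trap).** *Let $\varphi$ be an objective on $[-4,4]^2$ with $|\nabla\varphi|\le L_0$. Suppose that, for some $\zeta>0$,*
$$\operatorname{sign}(u_1)\,\partial_1\varphi(u)\ge\zeta\quad\text{and}\quad-\operatorname{sign}(u_2)\,\partial_2\varphi(u)\ge\zeta\qquad\text{whenever }|u_1|,|u_2|\ge\tfrac12. \tag{13}$$
*For $\lambda\ge\lambda_0(\zeta,L_0)$, there are a walk of length $n=\lfloor e^{\zeta^2\lambda^2/64}\rfloor$ and an event $E$, depending only on $\zeta$ and $\lambda$, such that*
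$$\Pr\nolimits_{\rm guided}(E)\ge1-2e^{-\zeta^2\lambda^2/64},\qquad\Pr\nolimits_{\rm fair}(E)\le2e^{-cn/\lambda^2}.$$

*Proof.* Put $h=4/(\zeta\lambda)$, and take $\lambda$ so large that $h\le\min\{1/8,\ \zeta/(4L_0)\}$. Let $r(u)$ be the distance from $u$ to $[-1,1]^2$. Start at $0$ and use the following rule.

- **(a)** If $r(u)\ge2$, put $w=0$.
- **(b)** If $r(u)<1$, put $w=he_1$.
- **(c)** If $1\le r(u)<2$ and $|u_i|<3/4$ for some $i$, put $w=he_i$.
- **(d)** Otherwise, let $s_i=\operatorname{sign}u_i$. The vector to $u$ from its nearest point in the square is $r(u)\nu$, where $\nu=(s_1\cos\alpha,\ s_2\sin\alpha)$ for some $\alpha\in[0,\pi/2]$. Put
$$v=(s_1\sin\alpha,\,-s_2\cos\alpha),\qquad w=hv-2h^2\nu.$$

Every nonzero step satisfies $h^2\le|w|^2\le2h^2$, and the walk stays in $[-4,4]^2$. Let $E$ be non-absorption. The fair bound follows from (12).

For the guided bound, consider $V(u)=e^{r(u)/h^2}$. In cases (a) and (c), $V$ does not change. In case (b), its next value is at most $e^{(1+h)/h^2}$.

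In case (d), both coordinates keep their signs and have modulus at least $1/2$ on $[u-w,u+w]$. On this segment, (13) gives
$$w\cdot\nabla\varphi\ge h\zeta(\sin\alpha+\cos\alpha)-2h^2L_0\ge\zeta h/2=2/\lambda.$$
By (9), the step $-w$ has probability at most $e^{-4}$. Measuring distance to the same nearest point of the square, and using $r=r(u)\ge1$, we get
$$r(u\pm w)\le|r\nu\pm w|\le r\pm\nu\cdot w+\frac{|w|^2}{2r}\le r\mp2h^2+h^2.$$
The expected next value of $V$ is therefore at most $(e^{-1}+e^{-4}e^3)V(u)<V(u)$.

Combining the cases gives $\mathbb EV(Z_n)\le1+ne^{(1+h)/h^2}$. Absorption forces $V(Z_n)\ge e^{2/h^2}$, so its probability is at most $(n+1)e^{-1/(2h^2)}$. Since $1/(4h^2)=\zeta^2\lambda^2/64$, the claim follows. ∎

Now let $\Phi$ have saddle type at $z$. Choose $v_1,v_2\perp\nabla\Phi(z)$ on which $\nabla^2\Phi(z)$ has matrix $\operatorname{diag}(1,-1)$. Put
$$\iota(u)=z+\varepsilon(u_1v_1+u_2v_2),\qquad\varphi=\Phi\circ\iota.$$
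Uniformly on $[-4,4]^2$, we have $\nabla\varphi(u)=\varepsilon^2(u_1,-u_2)+o(\varepsilon^2)$. For a small fixed $\varepsilon$, the map $\iota$ takes values in $K$, and (13) holds with $\zeta=\varepsilon^2/4$.

The image of the walk under $\iota$ has the same guided law of signs. Lemma A.3 then gives a prior in dimension $e^{O(\lambda^2)}$ with
$$q(E)\ge1-e^{-c\lambda^2},\qquad p(E)\le\exp(-e^{c\lambda^2}). \tag{14}$$
By (5), $\mathsf D_\Phi(\lambda)\ge e^{c_0\lambda^2}$.

### A.4 The Three Types Are Generic

Let $D\ge3$, and put
$$\mathcal T=\{(z,v):z\in K,\ |v|=1,\ v\perp\nabla\Phi(z)\}.$$
This set is compact. It projects onto the connected set $K$, and its fibres are spheres of dimension at least one. Hence it is connected.

Suppose that $\nabla^2\Phi(z)[v,v]>0$ on $\mathcal T$. Then $\nabla^2\Phi+a\nabla\Phi\nabla\Phi^\top\succ0$ on $K$ for some $a$. Otherwise, violating pairs $(z,v)$ with $a\to\infty$ would accumulate at a point of $\mathcal T$ where the form is nonpositive. The strict matrix inequality persists under small $C^2$ perturbations, so $\Phi$ is interior to the convex type.

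If the form is negative on $\mathcal T$, the same argument shows that $\Phi$ is interior to the concave type. Here $H>0$, because $\Phi$ has a strict local maximum along a tangent line at any interior point.

In the remaining case, connectedness gives $(z,v)\in\mathcal T$ with $\nabla^2\Phi(z)[v,v]=0$. Choose a unit vector $v'$ orthogonal to $v$ and to $\nabla\Phi(z)$. Then choose:

- a nonzero vector $g'\perp v,v'$ close to $\nabla\Phi(z)$;
- a symmetric matrix $A'$ close to $\nabla^2\Phi(z)$, with $A'[v,v]=0\ne A'[v,v']$;
- an interior point $z'$ close to $z$.

Adding a small quadratic polynomial to $\Phi$ makes its gradient and Hessian at $z'$ equal to $g'$ and $A'$. The form $A'$ has negative determinant on $\operatorname{span}(v,v')$, so the new objective has saddle type. Since $g'\ne0$, the tangent space at $z'$ varies continuously under further perturbations, and the saddle type persists.

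The interiors of the three types therefore have dense union. This completes the proof of Theorem 4.3. ∎

### A.5 Proof of Theorem 4.5

Write $\Psi_t=\Psi(\theta_t,t)$ and $u_t=\nabla_\theta\Psi(\theta_t,t)$. Under $P$, (6) and Itô's formula give $d\Psi_t=u_t\cdot dW_t+a_t\,dt$, where
$$a_t=\frac\lambda2\operatorname{tr}\big[(J^F)^\top\nabla^2\Phi\,J^F\big]+\frac\kappa2\|J^f\|_{\rm HS}^2\ge\frac{\kappa-\lambda L_2\Lambda^2}2\,\|J^f\|_{\rm HS}^2\ge0.$$
By Girsanov's theorem,
$$\frac{dQ}{dP}\Big|_{\mathcal F_T}=\exp\Big(\Psi_T-\Psi_0-\int_0^T\big(a_t+\tfrac12|u_t|^2\big)dt\Big)\le e^{\Psi_T-\Psi_0}.$$
These densities are uniformly bounded, so they converge to $dQ/dP$. By martingale convergence,
$$\Psi_T\to\psi(\hat X),\qquad\psi=\mathcal R(F,f)+\kappa/2.$$
Thus $dq/dp\le e^{\psi-\Psi_0}\le e^\Delta$. Since $d\pi/dp=e^\psi/\mathbb E_pe^\psi$, we also get $dq/d\pi\le\mathbb E_pe^{\psi-\Psi_0}\le e^\Delta$.

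Under $Q$, the drift of $\Psi_t$ is $|u_t|^2+a_t$. The drift of $e^{-2\Psi_t}$ is therefore $-2a_te^{-2\Psi_t}\le0$, so this process is a bounded supermartingale. Optional stopping gives
$$\mathbb E_Q\,e^{-2(\psi(\hat X)-\Psi_\tau)}\le1.$$
Markov's inequality yields (4). ∎

### A.6 Proofs for Section 5

*Proof of Corollary 5.1.* Parts 1 and 2 follow from Appendix A.1 and Theorem 4.3 with $a=0$. In the one-dimensional example, $H=\operatorname{osc}\Phi=1/2$. Part 3 holds because $\nabla\Phi(z)^\perp=\mathbb R^D$ at a critical point.

For part 4, choose an interior point at which the first two patch gradients $g_1,g_2$ are nonzero. Each cosine is homogeneous of degree zero in its patch. Hence $v=(z_1,0,\dots,0)$ satisfies
$$v\cdot\nabla\Phi=0,\qquad\nabla^2\Phi\,v=-(g_1,0,\dots,0).$$
The vector $v'=(g_1/|g_1|^2,\,-g_2/|g_2|^2,\,0,\dots,0)$ is also orthogonal to $\nabla\Phi$. We have $\nabla^2\Phi[v,v]=0$ and $\nabla^2\Phi[v,v']=-1$, so $\Phi$ has saddle type. The extreme points of $K$ have unit-norm patches. ∎

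*Proof of Corollary 5.2.* Take $K=[-2,2]^2$, $\Phi_y=-\frac12(y-G)^2$ and $\iota(u)=u/8$. On $[-4,4]^2$ we have $G\circ\iota\le1/8$ and
$$\nabla(\Phi_y\circ\iota)(u)=\big(y-G(\iota u)\big)(u_1,-u_2)/64.$$
Thus (13) holds with $\zeta=2^{-10}$ for every $y\in[\frac14,\frac34]$, and the $C^2$ norms of the $\Phi_y$ are uniformly bounded.

For an endpoint $z\in[-\frac12,\frac12]^2$, let $\nu_z$ be the law with mean $z$ on the two points $(\pm\sqrt{1+z_2^2},\,z_2)$. Both points have $G=1/2$. Place the block $F$ in the first two coordinates.

The walk of Lemma A.4 and the prior of Lemma A.3 do not depend on $y$. So (14) holds for all these $y$ with one prior, in dimension at most $e^{C\lambda^2}$. Choose $c_1^2\le1/C$ and pad with zero coordinates to reach dimension $d$. This proves parts 1–3.

For part 4, apply Theorem 4.5 with $f=\big(F/3,\sqrt{1-|F|^2/9}\big)$, $\Lambda=3$, $\eta=0$ and $\kappa=9L_2\lambda$. ∎

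*Proof of Corollary 5.3.* Here $L_2=\Lambda=1$, so Theorem 4.5 covers $\kappa_0\ge1$.

For $\kappa_0<1$, the sampler is (2) with objective $\Phi(z)+\eta_0\langle c,z\rangle+\frac{\kappa_0}2|z|^2$. Its Hessian $\kappa_0I-\Pi$ is negative definite on the range of $\Pi$. That range has dimension at least two, so it contains a nonzero vector orthogonal to the gradient at the origin. Along this vector the objective has a strict local maximum, and hence $H>0$. The barrier bound of Theorem 4.3 applies, with features on the unit sphere. ∎
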